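\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{\mathcal{T}}

\title{Best-Response Dynamics Need Not Converge\\ in Undirected Reputation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D. Avis, K. Iwama and D. Paku introduced the \emph{add-delete-model} of PageRank games on undirected graphs. A player may delete any of her links, and may add one link if the PageRank of the other endpoint rises. Their results suggested that such networks evolve towards complete subgraphs. We study this evolution under best responses, with uniform jumps and any fixed jump probability $\alpha\in(0,1)$.
Our main result is that for all large $n$ there is a connected $n$-vertex graph from which no sequence of best responses, in any order of play, reaches a Nash equilibrium.
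We also show that the network need not become dense. For large $D$, every $D$-regular graph, together with at most $D$ further vertices, lies on a cycle of best responses in which every player moves and no degree exceeds $D+1$.
Finally, we prove convergence under two conditions: each player has one turn per round, and the initial maximum and minimum degrees satisfy $\Delta\le c(\alpha)\delta^2$. The graph then becomes complete in fewer than $n$ rounds. The degree condition is best possible up to the constant.
\end{abstract}

\section{Introduction}

The PageRank of a vertex \cite{BP} is its stationary probability in a random walk which, at each step, jumps to a random vertex with probability $\alpha$. Hopcroft and Sheldon \cite{HS} turned it into a game on a directed graph, where each vertex chooses its outlinks to maximize its own PageRank. That game has a generalized ordinal potential \cite{CQS,CCCF}. So if the players improve their positions one at a time, they reach a Nash equilibrium from every start and in every order.

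Avis, Iwama and Paku \cite{AIP} carried the game over to undirected graphs, where either endpoint can cut a link but both must agree to create it. In their \emph{add-delete-model} a player deletes any set of her edges and adds at most one new edge. The other endpoint accepts the new edge if its PageRank goes up as a result of the move. They gave an algorithm for verifying equilibria, and proved that the only connected graphs which are equilibria for every $\alpha$ are complete. They also proved that, with uniform jumps, two non-adjacent vertices exchanged by an automorphism both gain from being linked. They read this as evidence of convergence towards complete subgraphs.

{\bf Motivation.}
One stated aim of \cite{AIP} is to learn how undirected networks evolve and how they differ from directed ones. The theorems there concern single graphs and single moves, and leave two basic questions about the evolution open. Does the network settle down? Does it at least become dense? We show that under best responses both answers can be negative, for every $\alpha$ and with the usual uniform jumps. We also give conditions under which the suggested convergence does take place.

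{\bf Outline of the paper.}
Throughout, jumps are uniform and $\alpha\in(0,1)$ is fixed. Section~\ref{sec:prelim} defines the dynamics and gives an exact formula for the effect of a move. Roughly, each vertex offers a \emph{share}, its PageRank divided by its degree, and wants a link exactly when the other endpoint's share exceeds a \emph{threshold} of its own.

Section~\ref{sec:trap} contains the main result. For all large $n$ we construct a family of connected $n$-vertex graphs which contains no equilibrium and which no best response can leave. Equilibria exist, since the complete graph is one \cite{AIP}, but from these graphs no order of play and no tie-breaking rule reaches one.

In Section~\ref{sec:sparse} we show that a small gadget can stop an arbitrarily large $D$-regular graph from ever gaining an internal edge, once $D$ is large in terms of $\alpha$. Here we choose the order of play and break the ties. Every player moves infinitely often, always by a best response, and the degrees stay bounded. The regular graph may be triangle-free.

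In Section~\ref{sec:rounds} the players move in rounds. If the initial degrees satisfy $\Delta\le c(\alpha)\delta^2$, then no edge is ever deleted and the graph becomes complete in fewer than $n$ rounds. This fails if $c(\alpha)$ is replaced by a large constant.

{\bf Related work.}
Equilibria of the directed game are studied in \cite{HS,CTWZ,CCCF}. For undirected graphs, Boldi, Furia and Vigna \cite{BFV} showed that for every $\alpha$ a new edge can lower the PageRank of one of its endpoints. Boldi, D'Ascenzo, Furia and Vigna \cite{BDFV} proved that it cannot lower both, and described which endpoint gains. Our Lemma~\ref{lem:change} is a standard perturbation identity of the kind used there, written for several edges at once.

Link formation by mutual consent goes back to Jackson and Wolinsky \cite{JWo}. Jackson and Watts \cite{JWa} studied its improving paths and closed cycles. A strongly connected set of states that best responses cannot leave is a sink equilibrium in the sense of Goemans, Mirrokni and Vetta \cite{GMV}. For other payoffs, Kleinberg and Ligett \cite{KL} found best-response cycles in which a player links and drops links in one move, and Kawald and Lenzner \cite{KaL} found a bilateral game with unreachable equilibria. We know of no earlier convergence or non-convergence theorem for the add-delete-model. The idea of using three cliques, each about the square of the previous one in size, comes from an example in \cite[Section 5.1]{AIP}, where deletions are forbidden.

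\section{Preliminaries}\label{sec:prelim}

\subsection{PageRank values}

Let $G=(V,E)$ be a simple graph on $n$ vertices, none of them isolated. We write $\Gamma(v)$ for the set of neighbours of $v$, $d_v$ for its degree, and $\delta$ and $\Delta$ for the minimum and maximum degrees. Put
\[
\beta=1-\alpha,\qquad \lambda=\beta/\alpha .
\]
Let $p_v$ be $n$ times the PageRank of $v$, and call $x_v=p_v/d_v$ the \emph{share} of $v$. The PageRank equations are
\begin{equation}\label{eq:pr}
p_v=d_vx_v=\alpha+\beta\sum_{w\in\Gamma(v)}x_w .
\end{equation}
Equivalently $Mx=\alpha\mathbf 1$, where the symmetric matrix $M$ has $M_{vv}=d_v$, $M_{vw}=-\beta$ for $vw\in E$, and zeros elsewhere.

As in \cite{HS}, the \emph{potential} $\phi_{wz}$ is the probability that the walk from $w$ visits $z$ before its first jump. Thus $\phi_{zz}=1$ and
\begin{equation}\label{eq:phi}
d_w\phi_{wz}=\beta\sum_{y\in\Gamma(w)}\phi_{yz}\qquad(w\ne z).
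\end{equation}
The \emph{return probability} and the \emph{threshold} of $z$ are
\[
r_z=\frac{\beta}{d_z}\sum_{w\in\Gamma(z)}\phi_{wz},\qquad \tau_z=\frac{r_zx_z}{\beta}.
\]
The vector $M\phi_{\cdot z}$ equals $d_z(1-r_z)$ at $z$ and vanishes elsewhere. Taking its inner product with $x$ gives the formula $(1-r_z)p_z=\alpha\sum_w\phi_{wz}$ of \cite{HS}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $1/\Delta\le x_v\le 1/\delta$ and $x_v\ge\alpha/d_v$.
\item[(b)] If all neighbours of $z$ have degree at least $d$, then $\phi_{wz}\le\lambda/d$ for $w\ne z$, and $r_z\le\beta\lambda/d$.
\item[(c)] $\phi_{wz}\le p_z/(\alpha d_w)$ for $w\ne z$.
\item[(d)] $p_v\le 1+\sum_w 1/d_w$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At a vertex of largest share, \eqref{eq:pr} gives $d_vx_v\le\alpha+\beta d_vx_v$, so $x_v\le1/d_v$. The smallest share is treated in the same way. Also $p_v\ge\alpha$.

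(b) Let $\bar\phi=\max_{w\ne z}\phi_{wz}$. By \eqref{eq:phi}, $\bar\phi\le\beta/d+\beta\bar\phi$. Moreover $r_z\le\beta\bar\phi$.

(c) This follows from \eqref{eq:phi} and $\sum_y\phi_{yz}\le p_z/\alpha$.

(d) We have
\[
\alpha\sum_w x_w=x^TMx=\alpha\sum_w d_wx_w^2+\beta\sum_{vw\in E}(x_v-x_w)^2 .
\]
By the Cauchy--Schwarz inequality, $(\sum x_w)^2\le(\sum1/d_w)(\sum d_wx_w^2)\le(\sum1/d_w)(\sum x_w)$. So $\sum x_w\le\sum1/d_w$, and \eqref{eq:pr} applies.
\end{proof}

\subsection{The add-delete-model and its dynamics}

A \emph{strategy} of a player $v$, the \emph{mover}, consists of a set $T\subseteq\Gamma(v)$ and at most one non-neighbour $u\neq v$, the \emph{partner}. The edges from $v$ to $T$ are deleted and the edge $vu$ is added. The mover must be left with at least one edge. All graphs in which we consider moves have $\delta\ge2$, so no vertex becomes isolated. We call the resulting graph $G'$ and mark its quantities with primes.

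A strategy is \emph{admissible} if it has no partner or $p'_u>p_u$. An \emph{improving move} is an admissible strategy with $p'_v>p_v$. A \emph{best response} is an improving move with $p'_v$ as large as possible. A graph is a \emph{Nash equilibrium} if nobody has an improving move. In the dynamics the players take turns. On her turn a player makes a best response, or passes if she has none.

For a pair of graphs $G,G'$ define
\begin{align*}
b_z(w)&=(\beta-\phi'_{wz})x_w-(r'_z-\beta\phi'_{wz})x_z,\\
e_z(ij)&=\phi'_{iz}(x_i-\beta x_j)+\phi'_{jz}(x_j-\beta x_i).
\end{align*}
The shares here are those of $G$, and the potentials are those of $G'$.

\begin{lemma}\label{lem:change}
For any strategy of $v$,
\begin{align}
(1-r'_v)(p'_v-p_v)&=b_v(u)-\sum_{w\in T}b_v(w),\label{eq:mover}\\
(1-r'_u)(p'_u-p_u)&=b_u(v)+\sum_{w\in T}e_u(vw).\label{eq:partner}
\end{align}
If there is no partner, then the term $b_v(u)$ is omitted, and every $z\notin T\cup\{v\}$ satisfies $(1-r'_z)(p'_z-p_z)=\sum_{w\in T}e_z(vw)$.
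\end{lemma}

\begin{proof}
Let $\epsilon_{ij}$ be $1$ for an added edge and $-1$ for a deleted edge. Multiplying the identity $M'(x'-x)=-(M'-M)x$ by $\phi'_{\cdot z}$ gives
\[
d'_z(1-r'_z)(x'_z-x_z)=-\sum_{ij}\epsilon_{ij}\,e_z(ij).
\]
Now $p'_z-p_z=d'_z(x'_z-x_z)+(d'_z-d_z)x_z$. So a changed edge $ij$ not containing $z$ contributes $-\epsilon_{ij}e_z(ij)$ to $(1-r'_z)(p'_z-p_z)$. A changed edge $zw$ contributes $\epsilon_{zw}\big((1-r'_z)x_z-e_z(zw)\big)=\epsilon_{zw}b_z(w)$.
\end{proof}

The neighbours of the mover in $G'$ all have degree at least $\delta=\delta(G)$, however many edges she deletes. So by Lemma~\ref{lem:basic}(b), every strategy satisfies
\begin{equation}\label{eq:crude}
\phi'_{wv}\le\lambda/\delta\quad(w\ne v),\qquad r'_v\le\beta\lambda/\delta .
\end{equation}

\subsection{Clusters}

Sections~\ref{sec:trap} and~\ref{sec:sparse} deal with families of graphs whose minimum degree tends to infinity. All estimates there are uniform over the graphs, vertices and strategies under discussion, with constants depending only on $\alpha$.

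Call a family \emph{bounded} if $p_z=O(1)$ for all $z$. By Lemma~\ref{lem:basic}, a bounded family has
\begin{equation}\label{eq:bounded}
x_w=\Theta(1/d_w),\qquad \phi_{wz}=O(1/d_w)\quad(w\ne z).
\end{equation}
If $G$ and $G'$ are both bounded, then $\phi'_{wv}=O(x_w)$ for $w\ne v$, and hence
\begin{equation}\label{eq:bgen}
b_v(w)=(\beta+o(1))x_w-r'_vx_v .
\end{equation}
Suppose also that $d'_v=(1+o(1))d_v$. Then for $z\in\{u,v\}$ with $r'_z=(1+o(1))r_z$ we have
\begin{equation}\label{eq:blight}
b_z(w)=\beta(x_w-\tau_z)+o(x_w+\tau_z),
\end{equation}
and for $w\in T$ we have
\begin{equation}\label{eq:ext}
e_u(vw)=O(d_v^{-2}+d_w^{-2}).
\end{equation}

A vertex is \emph{joined} to a set $K$ if it is adjacent to all but $o(|K|)$ of its members. Let $\theta\in(0,1]$ be a constant. We call $K$ a \emph{cluster} of \emph{weight} $\omega=\alpha\theta/(1-\beta\theta)$ if every $w\in K$ is joined to $K$, has degree $(1+o(1))|K|/\theta$, and satisfies $\sum_{y\in\Gamma(w)\setminus K}1/d_y=o(1)$. Note that $\theta=1$ gives $\omega=1$.

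\begin{lemma}\label{lem:cluster}
The following hold in a bounded family with $\delta\to\infty$.
\begin{enumerate}
\item[(a)] Let $K$ be a cluster of weight $\omega$. Then $\sum_{w\in K}x_w=\omega+o(1)$. If $z$ is joined to $K$, then $\sum_{w\in K\setminus\{z\}}\phi_{wz}=\lambda\omega+o(1)$, and each neighbour $w\in K$ of $z$ has $\phi_{wz}=(\lambda\omega+o(1))/|K|$.
\item[(b)] Let $z$ be joined to one or two disjoint clusters of total weight $\omega$, and let the sum of $1/d_y$ over its other neighbours be $o(1)$. Then
\[
p_z=\alpha+\beta\omega+o(1),\qquad r_z=\frac{\beta\lambda\omega+o(1)}{d_z},\qquad \tau_z=\frac{\lambda\omega(\alpha+\beta\omega)+o(1)}{d_z^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:bounded}, a set of vertices with $\sum1/d_y=o(1)$ contributes $o(1)$ to any sum of shares. If it avoids $z$, it also contributes $o(1)$ to any sum of potentials to $z$. This applies to any $o(|K|)$ members of $K$.

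Let $X=\sum_{w\in K}x_w$. For $w\in K$, \eqref{eq:pr} gives $d_wx_w=\alpha+\beta X+o(1)$. Summing, $X=\theta(\alpha+\beta X)+o(1)$, so $X=\omega+o(1)$.

Let $Z=\sum_{w\in K\setminus\{z\}}\phi_{wz}$. For a neighbour $w\in K$ of $z$, \eqref{eq:phi} gives $d_w\phi_{wz}=\beta(1+Z)+o(1)$. Summing, $Z=\beta\theta(1+Z)+o(1)$, so $Z=\lambda\omega+o(1)$ and $\phi_{wz}=(Z+o(1))/|K|$. This proves (a). Part (b) follows from (a), \eqref{eq:pr} and the definitions of $r_z$ and $\tau_z$.
\end{proof}

\section{Networks That Never Reach an Equilibrium}\label{sec:trap}

We now prove the main result.

\begin{theorem}\label{thm:trap}
Let jumps be uniform and $\alpha\in(0,1)$. For all sufficiently large $n$ there is a nonempty family $\T$ of connected graphs on $n$ vertices such that no graph in $\T$ is a Nash equilibrium of the add-delete-model, and every best response in a graph of $\T$ leads to a graph of $\T$.
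\end{theorem}

The mechanism is as follows. A hub $h$ of very large degree is linked to a clique $A$. It would rather be linked to certain vertices $S$ with larger shares, but they do not want it. The hub can buy their consent by cutting one of its links to $A$ in the same move, since this reduces the leak of PageRank from their neighbourhood. The new partner keeps this benefit whether or not she keeps the hub, so she then drops it. The cut link is restored, and the process repeats. The work lies in ruling out every other move.

\subsection{The construction}

For $s\in(0,1)$ put
\[
F=\alpha+\beta s,\qquad \theta=s/F\in(0,1),\qquad \rho=(1+s)(1+\beta s).
\]
A cluster with this $\theta$ has weight $s$. We fix $s$ so that
\begin{equation}\label{eq:s}
\theta(1+\beta s)>1\qquad\text{and}\qquad\rho<1+\beta+1/\beta .
\end{equation}
To see that this is possible, note that the first condition reads $\beta s^2+\alpha s>\alpha$. Equality holds at some $s_0\in(0,1)$, and there $\rho=1+\alpha+2\beta s_0<2+\beta<1+\beta+1/\beta$. So any $s$ slightly above $s_0$ will do. By \eqref{eq:s} we can fix $\kappa$ and $\nu$ with
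\[
1<\kappa<\theta(1+\beta s),\qquad \max\{1,\rho-1/\beta\}<\nu<\min\{1+\beta,\rho\}.
\]
For $\alpha=0.15$ one may take $s=0.6$, $\kappa=1.2$ and $\nu=1.5$.

Given a large $n$, choose integers $m,a,N$ with $m+a+N+1=n$ and
\[
a=(1+o(1))\frac{\kappa m^2}{\lambda sF},\qquad N=(1+o(1))\frac{(1+\beta)a^2}{\lambda\nu}.
\]
Thus $m=\Theta(n^{1/4})$, $a=\Theta(m^2)$ and $N=\Theta(a^2)$. Partition the vertices into sets $C,S,A,B$ and a single vertex $h$, where
\[
|C|=\lfloor\theta m\rfloor,\qquad |S|=m-|C|,\qquad |A|=a,\qquad |B|=N .
\]
The family $\T$ consists of the graphs with the following properties:
\begin{itemize}
\item $C\cup S$, $S\cup A$ and $B\cup\{h\}$ are cliques;
\item every other edge joins $h$ to $A\cup S$;
\item $h$ has at most one non-neighbour in $A$.
\end{itemize}
All these graphs are connected.

Let $G\in\T$. The sum $\sum_w1/d_w$ is $O(1)$ in $G$, and also after any strategy, since only the mover can lose more than one edge. So $G$ and $G'$ are bounded by Lemma~\ref{lem:basic}(d). Call a strategy of $v$ \emph{light} if
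\[
T\cap C=\emptyset,\qquad |T|=O(d_v/m),\qquad |T\cap(A\cup S)|=O(a/m).
\]
Both in $G$ and after a light strategy, $C$, $A$ and $B$ are clusters of weights $s$, $1$ and $1$. The vertices of $S$ are joined to $C$ and $A$, the hub is joined to $A$ and $B$, and the sum of $1/d_y$ over $S\cup\{h\}$ is $o(1)$. Lemma~\ref{lem:cluster} gives the following values in both graphs, up to factors $1+o(1)$.
\[
\begin{array}{c|ccccc}
 & C & S & A & h & B\\ \hline
\text{degree} & m & a & a & N & N\\
\text{share} & F/m & (1+\beta s)/a & 1/a & (1+\beta)/N & 1/N\\
\text{threshold} & \lambda sF/m^2 & \rho\lambda/a^2 & \lambda/a^2 & O(N^{-2}) & O(N^{-2})
\end{array}
\]
In particular \eqref{eq:blight} and \eqref{eq:ext} hold for light strategies. Write $x_C,\tau_C$ and so on for the entries of the table. Up to factors $1+o(1)$ we have $\tau_C=\kappa/a$, $x_h=\nu\tau_A$ and $\tau_S=\rho\tau_A$. Our choices therefore give
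\begin{gather}
x_A<\tau_C<\theta x_S,\label{eq:I}\\
x_B<\tau_A<x_h<\tau_S<x_h+\tau_A/\beta .\label{eq:II}
\end{gather}
Every gap in \eqref{eq:I} is $\Omega(1/a)$, and every gap in \eqref{eq:II} is $\Omega(1/N)$.

\subsection{The possible moves}

We first show that mass deletions never pay.

\begin{lemma}\label{lem:light}
Consider any strategy of a player $v$ in $G\in\T$, admissible or not.
\begin{enumerate}
\item[(a)] Every $w\in T$ has $b_v(w)=\Omega(x_w)$, except when $v\in A\cup S$ and $w=h$. In that case $|b_v(h)|=O(1/(am))$.
\item[(b)] If $p'_v>p_v$, then the strategy is light. If moreover $v\in A\cup S$ and there is no partner in $C$, then $T\subseteq\{h\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use \eqref{eq:bgen}. By \eqref{eq:crude}, $r'_vx_v=O(x_v/m)$. This is $o(x_w)$ whenever $x_w=\Omega(x_v)$, and it gives the stated bound in the exceptional case. The only remaining case is $v\in C$ and $w\in S$.

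In that case let $\bar\phi$ be the largest value of $\phi'_{yv}$ for $y\in C\setminus\{v\}$. Vertices outside $C$ have potential $O(1/a)$ by \eqref{eq:bounded}. So \eqref{eq:phi} gives $(m-2)\bar\phi\le\beta(1+\theta m\bar\phi+o(1))$, that is, $\bar\phi\le(\lambda F+o(1))/m$. Since $r'_v$ is $\beta$ times an average of potentials,
\[
r'_vx_v\le(1+o(1))\beta\lambda F^2/m^2=(1+o(1))\beta\tau_C/\theta .
\]
Hence $b_v(w)=\Omega(1/a)$ by \eqref{eq:I}.

(b) By \eqref{eq:bgen}, $b_v(u)\le(\beta+o(1))x_u$. So by \eqref{eq:mover} and (a), the sum of $1/d_w$ over the non-exceptional members of $T$ is $O(x_u)+O(1/(am))$. Here we take $x_u=0$ if there is no partner.

If $v\in C$, then $x_u=O(1/a)$, so $|T|=O(1)$ and $T\cap C=\emptyset$. If $v\in A\cup S$ and there is no partner in $C$, then $x_u=O(1/N)$, so $T\subseteq\{h\}$. This covers all strategies of $S$. In the remaining cases $v$ has no neighbour in $C$, and $x_u=O(1/m)$. Then $T$ contains $O(a/m)$ vertices of $A\cup S$ and, when $v\in B\cup\{h\}$, $O(N/m)$ further vertices.
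\end{proof}

\begin{lemma}\label{lem:others}
Let $G\in\T$.
\begin{enumerate}
\item[(a)] No improving move has its mover or its partner in $C$.
\item[(b)] No vertex of $B$ has an improving move.
\item[(c)] The only possible improving move of $v\in A$ is to add $vh$ and delete nothing.
\item[(d)] The only possible improving move of $v\in S$ is to delete $vh$ and add nothing. This move is improving whenever $vh\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:light} we need only consider light strategies.

(a) The non-neighbours of a vertex $z\in C$ lie in $A\cup B\cup\{h\}$. By \eqref{eq:blight} and \eqref{eq:I}, each such $y$ has $b_z(y)\le-\Omega(1/a)$. If $z$ is the mover, then every term of \eqref{eq:mover} is negative, by Lemma~\ref{lem:light}(a). If $z$ is the partner, then by \eqref{eq:ext} the sum in \eqref{eq:partner} is
\[
O(a/m)\cdot O(a^{-2})+O(N/m)\cdot O(N^{-2})=o(1/a),
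\]
so $z$ refuses.

(b) A mover $v\in B$ loses by deletions alone, so by (a) she needs a partner $u\in A\cup S$. By \eqref{eq:II}, $b_u(v)\le-\Omega(1/N)$. The sum in \eqref{eq:partner} is $O(N/m)\cdot O(N^{-2})=o(1/N)$, so $u$ refuses.

(c), (d) By (a) and Lemma~\ref{lem:light}(b), $T\subseteq\{h\}$ and any partner lies in $B\cup\{h\}$. Let $y\in B$. By \eqref{eq:blight} and \eqref{eq:II}, we have $b_v(y)<0<b_v(h)$ if $v\in A$, and $b_v(y)<b_v(h)<0$ if $v\in S$. Both claims now follow from \eqref{eq:mover}.
\end{proof}

\begin{lemma}\label{lem:hub}
Let $G\in\T$.
\begin{enumerate}
\item[(a)] If $h$ has a non-neighbour in $A$, its unique best response is to add the missing edge and delete nothing.
\item[(b)] Otherwise, if $h$ has a non-neighbour in $S$, it has a best response. Every best response adds one edge to $S$, deletes one edge to $A$, and changes nothing else.
\item[(c)] If $h$ is adjacent to all of $A\cup S$, it has no improving move.
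\end{enumerate}
\end{lemma}

\begin{proof}
Since $r'_hx_h=O(1/(mN))$, equations \eqref{eq:mover} and \eqref{eq:bgen} give
\begin{equation}\label{eq:hubgain}
p'_h-p_h=(\beta+o(1))x_u-(\beta+o(1))\sum_{w\in T}x_w .
\end{equation}
So deletions alone hurt $h$ in every graph of $\T$. By Lemma~\ref{lem:others}(a), an improving move has a partner in $A\cup S$. This proves (c). Since $1+\beta s<2$, an improving move also has $|T\cap(A\cup S)|\le1$.

Consider a light strategy with partner $u\in S$. The members of $T\cap B$ contribute $o(1/N)$ to \eqref{eq:partner}. If $T\cap(A\cup S)=\emptyset$, the right side of \eqref{eq:partner} is $\beta(x_h-\tau_S)+o(1/N)<0$, and $u$ refuses. Now let $T=\{w\}$ with $w\in A$. Lemma~\ref{lem:cluster}(a) gives $\phi'_{wu}=(\lambda+o(1))/a$, while $\phi'_{hu}=O(1/N)$. Hence
\[
e_u(hw)=(1+o(1))\frac{\lambda}{a^2}+O\Big(\frac1{aN}\Big)=(1+o(1))\tau_A .
\]
The right side of \eqref{eq:partner} is then $\beta(x_h-\tau_S)+\tau_A+o(1/N)$, which is positive by \eqref{eq:II}. So every exchange of one neighbour in $A$ for one non-neighbour in $S$ is admissible. By \eqref{eq:hubgain} it gains $(\beta^2s+o(1))/a$, and no improving move with a partner in $S$ gains more than $(\beta^2s+o(1))/a$.

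(a) Let $u\in A$ be the non-neighbour. Adding $hu$ alone is admissible, since $x_h>\tau_A$. It gains $(\beta+o(1))/a$, which beats every move with a partner in $S$. Any other strategy with partner $u$ amounts to deleting edges of $h$ from $G+hu\in\T$, and so is worse.

(b) The exchange is an improving move, so a best response exists. It has a partner $u\in S$, and $T\cap(A\cup S)$ is a single vertex $w$. If $w\in S$, the gain is at most $o(1/a)$, so $w\in A$. The graph $G+hu-hw$ lies in $\T$ and is reached by an admissible strategy. Further deletions from it hurt $h$, so $T=\{w\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
By Lemmas~\ref{lem:others} and~\ref{lem:hub}, a best response changes only edges between $h$ and $A\cup S$. It deletes an edge between $h$ and $A$ only when all such edges are present, and then deletes just one. So it leads to a graph of $\T$.

If $h$ has a neighbour in $S$, that neighbour has an improving move by Lemma~\ref{lem:others}(d). If not, $h$ has one by Lemma~\ref{lem:hub}. So $\T$ contains no equilibrium.
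\end{proof}

The proof shows slightly more. Only $h$ needs to play best responses, and all other players may make arbitrary improving moves.

\section{Networks That Stay Sparse}\label{sec:sparse}

The graphs of Section~\ref{sec:trap} never settle down, but they are dense. In this section we show that density is not guaranteed either, even if every player keeps moving.

\begin{theorem}\label{thm:sparse}
Let jumps be uniform and $\alpha\in(0,1)$. For all sufficiently large $D$ there is a graph $W$ on at most $D$ vertices with the following property. For every $D$-regular graph $H$, the disjoint union $H\sqcup W$ lies on a cycle of best responses in which
\begin{itemize}
\item every player moves at least once,
\item no edge with both ends in $V(H)$ is added or deleted, and
\item no degree exceeds $D+1$.
\end{itemize}
\end{theorem}

The graph $W$ contains a hub that is the best available partner for every vertex of $H$. The hub accepts each new link. It thereby loses a more valuable neighbour, and it cuts the new link to win her back.

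\subsection{The gadget}

Let $W(N,j)$ consist of a clique $A\cup\{h\}$ with $|A|=a$, a disjoint clique $B$ with $|B|=N$, and edges from $h$ to all but $j$ vertices of $B$. Put $N_0=(1+\beta)a^2/\lambda$, and choose $a$ so that $N_0=(1+o(1))D/2$ as $D\to\infty$. For now $N$ is any integer with $N=\Theta(N_0)$.

Call a graph \emph{standard} if it arises from $H\sqcup W(N,0)$ by adding $O(1)$ edges and deleting $O(a)$ edges, where at most one deleted edge meets $A$. None of the following estimates depends on the size of $H$, which may also be empty.

\begin{lemma}\label{lem:standard}
Standard graphs are bounded. Up to factors $1+o(1)$, the shares on $A$, $h$, $B$ and $V(H)$ are $1/a$, $(1+\beta)/N$, $1/N$ and $1/D$, and the threshold on $A$ is $\lambda/a^2$. For every strategy of a player $v$ in a standard graph,
\begin{equation}\label{eq:bstd}
b_v(w)=(\beta+o(1))x_w+O(x_v/a).
\end{equation}
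\end{lemma}

\begin{proof}
The minimum degree is at least $a-1$, so every share is at most $1/(a-1)$. Let $z$ have the largest share outside $A$. Then $d_zx_z\le\alpha+2+\beta d_zx_z$, so $x_z=O(1/N)$. This proves boundedness.

The sets $A$ and $B$ are clusters of weight $1$, and $h$ is joined to both. Lemma~\ref{lem:cluster} gives the values on $A$, $h$ and $B$. A vertex of $H$ has $(1+o(1))D$ neighbours in $H$ and $O(1)$ others. Applying \eqref{eq:pr} at the largest and at the smallest share in $H$ shows that both are $(1+o(1))/D$. Finally, \eqref{eq:bstd} follows from \eqref{eq:crude}.
\end{proof}

Call a standard graph $G$ \emph{plain} if $A\cup\{h\}$ is a clique and no other edge meets $A$. Its \emph{margin} is
\[
\mu(G)=p_v(G)-p_v(G-hv)\qquad(v\in A),
\]
which by symmetry does not depend on $v$. By \eqref{eq:mover} and \eqref{eq:blight},
\begin{equation}\label{eq:margin}
\mu(G)=\beta(1+\beta)\Big(\frac1N-\frac1{N_0}\Big)+o(1/N).
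\end{equation}

\begin{lemma}\label{lem:margin}
Let $G$ be plain with $N\le D$, let $v\in A$, and let $w\notin A$ be a neighbour of $h$. Then $p_v(G-hv-hw)>p_v(G-hv)$, and
\[
\mu(G-hw)-\mu(G)=(\beta+o(1))\,\frac{x_h-\beta x_w}{N}.
\]
\end{lemma}

\begin{proof}
Delete $hw$ from $G$, or from $G-hv$. Put $\iota=1$ in the first case and $\iota=0$ in the second. A walk to $v$ from any $y\notin A\cup\{h\}$ passes through $h$, so $\phi'_{yv}=\phi'_{yh}\phi'_{hv}=O(N^{-2})$. By \eqref{eq:phi} at $h$ and Lemma~\ref{lem:cluster}(a),
\[
\phi'_{hv}=(\iota+\lambda+o(1))\,\beta/N .
\]
Since $x_h-\beta x_w$ is positive and of order $1/N$, the last part of Lemma~\ref{lem:change} shows that $p_v$ increases by $(\iota+\lambda+o(1))\beta(x_h-\beta x_w)/N$. The case $\iota=0$ gives the first claim. The difference of the two cases gives the second.
\end{proof}

We now tune the gadget so that its margin is barely nonnegative. Write $\mu(N,j)$ for the margin of $W(N,j)$.

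\begin{lemma}\label{lem:tune}
There are $N=(1+o(1))N_0$ and $1\le j=O(1)$ such that $\mu(N-1,0)\ge0$ and
\[
\mu(N,j-1)<0\le\mu(N,j)\le(\beta+o(1))/N^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:margin}, $\mu(N,0)$ is positive at $N=\lfloor N_0/2\rfloor$ and negative at $N=\lceil2N_0\rceil$. Take $N$ between these with $\mu(N-1,0)\ge0>\mu(N,0)$. Then $N=(1+o(1))N_0$, again by \eqref{eq:margin}.

In both $W(N,0)$ and $W(N,0)-hv$, the vector $p$ is constant on the classes $\{v\}$, $A\setminus\{v\}$, $\{h\}$ and $B$. So it solves a $4\times4$ system $p=\alpha\mathbf1+\beta Qp$. The only entries of $Q$ that depend on $N$ are equal to $1/d_h$ or $(N-1)/N$. They change by $O(N^{-2})$ when $N$ is replaced by $N-1$. As $a\to\infty$, $Q$ tends to a matrix whose only nonzero columns are those of $A\setminus\{v\}$ and $B$, and whose eigenvalues are $1,1,0,0$. So $(I-\beta Q)^{-1}$ is bounded, and $p$ changes by $O(N^{-2})$. It follows that $|\mu(N,0)|=O(N^{-2})$.

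By Lemma~\ref{lem:margin}, each deletion of an edge between $h$ and $B$ raises the margin by $(\beta+o(1))/N^2$. Let $j$ be the least integer with $\mu(N,j)\ge0$.
\end{proof}

Fix these $N$ and $j$, and let $W=W(N,j)$. The threshold on $A$ is now $(1+\beta+o(1))/N$, and the shares on $H$ are $(1+o(1))/(2N)$.

\subsection{The cycle}

\begin{lemma}\label{lem:three}
Let $P=H\sqcup W(N,j)$, with any choice of the $j$ non-neighbours of $h$ in $B$. Let $v\in A$, let $w\in B\cup V(H)$ be a non-neighbour of $h$, and put $G=P+wh$. Starting from $P$, the following are successive best responses.
\begin{enumerate}
\item Player $w$ adds $wh$.
\item Player $v$ deletes $vh$.
\item Player $h$ adds $hv$ and deletes one edge $hy$. Here $y=w$ if $w\in V(H)$, and $y$ is any neighbour of $h$ in $B$ if $w\in B$.
\end{enumerate}
\end{lemma}

\begin{proof}
All shares are $\Omega(1/N)$. So by \eqref{eq:bstd}, any strategy of a player outside $A$ in a standard graph changes her payoff by
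\begin{equation}\label{eq:gain}
(\beta+o(1))x_u-(\beta+o(1))\sum_{t\in T}x_t .
\end{equation}

1. Suppose that $w$ gains from a strategy with partner $u\in A$. By \eqref{eq:gain}, $|T|=O(N/a)=O(a)$, so the result is standard. By \eqref{eq:blight}, $b_u(w)\le-\Omega(1/N)$. By \eqref{eq:ext}, the sum in \eqref{eq:partner} is $O(a/N^2)=o(1/N)$. So $u$ refuses.

Among the other possible partners, $h$ has the largest share by a factor of at least $1+\beta-o(1)$. Adding $wh$ alone benefits both ends, by \eqref{eq:gain}. Any accompanying deletion is a deletion from $G$, and hurts $w$. So the best response is to add $wh$.

2. We first check that $\mu(G)<0$. If $w\in B$, then $\mu(G)=\mu(N,j-1)$. If $w\in V(H)$, then Lemma~\ref{lem:margin} gives
\[
\mu(G)=\mu(N,j)-(\beta+o(1))(1+\beta/2)/N^2<0 .
\]
So deleting $vh$ is improving.

By \eqref{eq:bstd}, deleting an edge inside $A$ costs $v$ an amount $\Omega(1/a)$, while every other term of \eqref{eq:mover} is $O(a^{-2})$. So an improving move has $T\subseteq\{h\}$, and its result is standard. Then \eqref{eq:blight} gives $|b_v(h)|=o(1/N)$, and $b_v(u)\le-\Omega(1/N)$ for every possible partner $u$. Hence no other move is improving.

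3. For the stated $y$, the graph $G-hy$ has margin $\mu(N,j)\ge0$. By Lemma~\ref{lem:margin},
\[
p_v(G-hy)\ge p_v(G-hy-hv)>p_v(G-hv),
\]
so $v$ accepts. The move gains $(\beta+o(1))/a$ for $h$, whereas a strategy without the partner $v$ gains at most $O(1/N)$. So a best response has partner $v$. It has $T\ne\emptyset$, because $\mu(G)<0$.

Compared with $G$, deleting $T$ costs $h$ the amount $(\beta+o(1))\sum_{t\in T}x_t$. If $w\in V(H)$, the cheapest nonempty set is $\{w\}$. If $w\in B$, the cheapest nonempty sets are the single neighbours of $h$ in $B$, and these are equivalent by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Apply Lemma~\ref{lem:three} to each $w\in V(H)$ in turn. Each application returns to the graph it started from.

Next number the vertices of $B$ modulo $N$, so that $h$ misses $1,\dots,j$. For $i=1,\dots,N$ apply Lemma~\ref{lem:three} with $w=i$ and $y=i+j$. This shifts the missed interval once around $B$ and restores the initial graph. Since $N\ge a$, we can let every vertex of $A$ play the role of $v$ along the way.

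Every player has now moved, and no edge inside $V(H)$ has changed. Finally, $W$ has $a+N+1\le D$ vertices, and no degree ever exceeds $D+1$.
\end{proof}

\section{Convergence in Rounds}\label{sec:rounds}

In a \emph{round} every player has exactly one turn. The order is arbitrary and may change from round to round. We show that play in rounds leads to the complete graph if the initial degrees are not too unequal. The graph may be very sparse and need not be connected.

\begin{theorem}\label{thm:rounds}
Let jumps be uniform, $\alpha\in(0,1)$ and $c=\alpha^4/5000$. Suppose that the initial graph has minimum degree $\delta_0\geq1$ and maximum degree $\Delta_0\le c\delta_0^2$, and that best responses are played in rounds. Then no edge is ever deleted, and the graph is complete after at most $n-1-\delta_0$ rounds.
\end{theorem}

We first describe a single move. Put
\[
\varepsilon(G)=\frac1{\alpha\delta}+\frac{\lambda(\Delta+1)}{\delta^2}.
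\]

\begin{lemma}\label{lem:onemove}
Suppose that $\varepsilon(G)\le\alpha/10$. A player adjacent to everyone has no improving move. Any other player $v$ has a best response. Each of her best responses deletes nothing and has a partner $u$ such that
\begin{equation}\label{eq:nearmax}
x_y\le(1+\alpha/2)\,x_u\qquad\text{for every non-neighbour } y\ne v \text{ of } v .
\end{equation}
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon(G)$. By \eqref{eq:crude} and Lemma~\ref{lem:basic}(a), every strategy satisfies $r'_v\le\varepsilon$ and
\[
|b_v(w)-\beta x_w|\le\frac{\lambda}{\delta}x_w+\frac{\beta\lambda}{\delta^2}\le\varepsilon\beta x_w .
\]
The same bounds hold in any graph $G+uv$. So by \eqref{eq:mover}, adding an edge to $G$ benefits both ends, and deletions alone hurt the mover both in $G$ and in $G+uv$. Hence a best response is a single addition, and all single additions are admissible.

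The gain from adding $vy$ lies between $(1-\varepsilon)\beta x_y$ and $(1+\varepsilon)\beta x_y/(1-\varepsilon)$. Since $(1+\varepsilon)/(1-\varepsilon)^2\le1+\alpha/2$, inequality \eqref{eq:nearmax} follows.
\end{proof}

The danger is that many players choose the same partner, whose degree then becomes so large that others start to refuse it. The next lemma rules this out.

\begin{lemma}\label{lem:degree}
Consider a moment in round $t$, and suppose that all moves so far were single additions satisfying \eqref{eq:nearmax}. Then every degree is at most $100k/\alpha^2$, where $k=\Delta_0+2t$.
\end{lemma}

\begin{proof}
Each player has added at most $t$ edges. So any $L$ vertices span at most $Lk/2$ edges, and the minimum degree has never exceeded $k$.

Fix a vertex $u$. We divide the moves in which another player $w$ chose $u$ into two types. In this classification $x$, $d$ and $\delta$ refer to the graph just before the move.

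\emph{Type 1: $x_u<\alpha/(4\delta)$.} Every $y$ with $d_y\le2\delta$ has $x_y\ge\alpha/(2\delta)>2x_u$. By \eqref{eq:nearmax}, $w$ is equal or adjacent to every such $y$.

Group these moves by the integer $i$ with $2^i\le\delta<2^{i+1}$. Let $y_i$ have minimum degree just before the last move of group $i$. Degrees only increase, so $y_i$ has degree less than $2^{i+1}\le2\delta$ before every move of the group. Hence all movers of the group are equal or adjacent to $y_i$, and there are at most $2^{i+1}$ of them. No player chooses $u$ twice. Summing over $i$ with $2^i\le k$, there are at most $4k$ moves of type~1.

\emph{Type 2: $x_u\ge\alpha/(4\delta)$.} Let $\ell$ be the number of common neighbours of $u$ and $w$. Their shares are at most $1/\delta$, and \eqref{eq:nearmax} applies to all other neighbours of $u$. Since $\beta(1+\alpha/2)\le1-\alpha/2$, equation \eqref{eq:pr} gives
\[
d_ux_u\le\alpha+\ell/\delta+(1-\alpha/2)\,d_ux_u .
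\]
Therefore $\ell\ge\alpha^2d_u/8-k$.

Now suppose that $u$ has reached a degree $L>100k/\alpha^2$. It acquired at least $L/2-1$ neighbours at times when its degree was at least $L/2$. It chose at most $t$ of them itself, and at most $4k$ came from moves of type~1. So at least $L/2-5k>L/4$ came from moves of type~2. Each of these is adjacent to at least $\alpha^2L/16-k>5k$ earlier neighbours of $u$. Thus the $L$ neighbours of $u$ span more than $5Lk/4$ edges, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
We show by induction that $\varepsilon(G)\le\alpha/10$ at every turn until the graph is complete. Consider a turn in round $t$ at which $G$ is not complete. By Lemma~\ref{lem:onemove}, all earlier moves were additions satisfying \eqref{eq:nearmax}. On each earlier turn the player either added an edge or was already adjacent to everyone. Hence $\delta\ge\delta_0+t-1$.

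From $\delta_0\le\Delta_0\le c\delta_0^2$ we get $\delta\geq\delta_0\ge1/c$, and so $t\le\delta\le c\delta^2$. Lemma~\ref{lem:degree} now gives $\Delta+1\le400c\delta^2/\alpha^2$. Thus
\[
\varepsilon(G)\le c/\alpha+400c/\alpha^3\le\alpha/10 ,
\]
which completes the induction. After round $t$ every degree is at least $\min\{n-1,\delta_0+t\}$, and the bound on the number of rounds follows.
\end{proof}

The gadget of Section~\ref{sec:sparse} shows that the degree condition has the right order.

\begin{proposition}\label{prop:tight}
With uniform jumps and any $\alpha\in(0,1)$, there are arbitrarily large connected Nash equilibria of the add-delete-model which are not complete and have $\Delta=\big((1+\beta)/\lambda+o(1)\big)\delta^2$.
\end{proposition}

\begin{proof}
Take $W(N-1,0)$, with $N$ as in Lemma~\ref{lem:tune}. It has $\delta=a$ and $\Delta=(1+o(1))N_0$. By \eqref{eq:gain}, no player outside $A$ gains by deletions alone. The hub has no possible partner. The possible partners of a vertex of $B$ lie in $A$, and they refuse as in step~1 of Lemma~\ref{lem:three}. As in step~2, the only candidate for an improving move of $v\in A$ is to delete $vh$. This is not improving, since $\mu(N-1,0)\ge0$.
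\end{proof}

In particular, connected equilibria other than complete graphs exist for every $\alpha$. Their existence was left open in \cite[Section 5.1]{AIP}.

\section{Conclusion}

In the directed PageRank game every sequence of improvements ends in an equilibrium. We have shown that the add-delete-model behaves differently, for uniform jumps and every $\alpha$. From some networks no sequence of best responses reaches an equilibrium. Under a suitable order of play, a network can keep bounded degree forever while all its players keep moving. Convergence to the complete graph does hold for play in rounds when $\Delta\le c(\alpha)\delta^2$.

Our constructions need large degrees, and we have not tried to make them small. Two questions remain. Theorem~\ref{thm:trap} needs one player to make best responses. Can an equilibrium always be reached if all players may make arbitrary improving moves? In Theorem~\ref{thm:sparse} the hub moves much more often than the other players. Does play in rounds, from an arbitrary initial graph, always produce $(1-o(1))\binom n2$ edges?

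\end{document}
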